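\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}

\title{Small well-supporting strategies \\ in symmetric and zero-sum bimatrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A strategy profile well supports a pair of payoffs if every pure strategy that a player uses earns at least her payoff in the pair. Czumaj, Fasoulakis and Jurdzi\'nski showed by sampling that supports of size $O(\log(1/\delta)/\delta^2)$ suffice to well support the payoffs of a Nash equilibrium up to a loss of~$\delta$. We ask how small the supports can be if the probabilities are chosen freely. For zero-sum games the worst-case size is exactly $\lceil 1/(2\delta)\rceil$. Our main result is that for symmetric profiles $(x,x)$ in symmetric games it is $\delta^{-2+o(1)}$, and that under Gap-ETH the problem of finding such a profile needs time $n^{\delta^{-2+o(1)}}$. For general profiles $(x,y)$ we prove an upper bound of $O(1/\delta^2)$ and leave the exponent open.
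\end{abstract}

\section{Introduction}

Many algorithms for approximate Nash equilibria search exhaustively over strategies with small supports. With payoffs in $[0,1]$ and $n$ pure strategies, supports of size $O(\log n/\varepsilon^2)$ suffice for an $\varepsilon$-Nash equilibrium~\cite{Alt94,LMM03}, and this is tight already in zero-sum games~\cite{KY15}. The size grows with $n$ because all pure strategies, played or not, have to be kept in check.

Czumaj, Fasoulakis and Jurdzi\'nski~\cite{CFJ14} introduced a condition that concerns only the strategies that are played. A profile \emph{well supports} $(v,u)$ if every row in its support earns at least~$v$ and every column in its support earns at least~$u$. They proved that the payoffs of any Nash equilibrium, decreased by~$\delta$, are well supported by a sample of size $O(\log(1/\delta)/\delta^2)$. This bound is the exponent in the running time of their algorithm for $(1/2+\delta)$-well-supported Nash equilibria in symmetric games, and of its extension to all bimatrix games by Deligkas, Fasoulakis and Markakis~\cite{DFM23}.

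It is far from clear that a sample is a good choice here. Removing a strategy also removes a constraint, and the probabilities of the remaining strategies can be re-optimized. This freedom does help when the payoff matrix $R$ of a symmetric game satisfies $R=R^T$. Then some $k$ strategies carry a distribution $x$ with $x^TRx$ at least the equilibrium value minus $1/k$~\cite{BK02}, and a maximizer of $x^TRx$ over their mixtures well supports the maximum. So about $1/\delta$ strategies are enough.

The closest lower bounds concern Alon's problem on subdigraphs of prescribed order and large minimum out-degree~\cite{Alo06}. Chen and Wang~\cite{CW26} recently showed that a square-root loss is unavoidable there, and Hao, Liu and Xu~\cite{HLX26} gave a matching upper bound. In that problem the weights are uniform and the size is prescribed. The hard instances are tournaments, and they become trivial in our setting: if $R_{ij}+R_{ji}=1$ for all $i,j$, then every pure strategy well supports the value~$1/2$. We know of no earlier lower bound for arbitrary weights beyond the easy $\Omega(1/\delta)$.

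In this paper we determine the support size in two cases. In zero-sum games sampling is quadratically wasteful: every game has a subgame of size at most $k\times k$ whose value is within $1/(2k)$ of its own, and this is exactly tight (Theorem~\ref{thm:zero}). Our main result is that for symmetric profiles in symmetric games the exponent~$2$ cannot be improved. Supports of size $O(1/\delta^2)$ suffice (Theorem~\ref{thm:upper}), and for every $\varepsilon>0$ supports larger than $\delta^{-2+\varepsilon}$ may be necessary (Corollary~\ref{cor:support}). The same bounds hold for symmetric $(1/2+\delta)$-well-supported Nash equilibria in games that have a symmetric equilibrium of value~$1/2$ (Corollary~\ref{cor:wsne}). Under Gap-ETH, no algorithm finds symmetric well-supporting profiles substantially faster than exhaustive search (Theorem~\ref{thm:time}).

These lower bounds do not cover profiles $(x,y)$ with $x\ne y$, for which we only locate the support size between $1/(2\delta)$ and $O(1/\delta^2)$. The time bound is for well supporting a payoff, and not for computing $(1/2+\delta)$-well-supported equilibria by other means.

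The difficulty in our main technical result (Theorem~\ref{thm:tech}) is to force many strategies into the support. A penalty for meeting one's own strategy forces only about $1/\delta$ of them, because payoffs are bounded. We use a sequence of blocks of doubling size. The Gram matrix of random vectors in dimension~$t$, with its diagonal removed, can be multiplied by nearly $\sqrt t$ and keep bounded entries. It then acts as a self-penalty of strength nearly~$\sqrt t$, but only on distributions under which the vectors have mean zero. A block that is played almost uniformly imposes linear equations on all later blocks. There are too few of these equations to make the means vanish directly. We therefore add a skew-symmetric game to each block, and show by counting that even a small fraction of the equations rules out all its approximate equilibria with a large mean. This switches on the penalty in the next block, and the argument repeats.

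Our upper bound is a routine use of Spencer's theorem~\cite{Spe85}, in the spirit of~\cite{ABB20,CW26,HLX26}. The lower bound uses properties of random matrices that go back to Kashin~\cite{Kas77} and to Garnaev and Gluskin~\cite{GG84}. The grouping of clauses in Theorem~\ref{thm:time} is a standard variant of birthday repetition~\cite{AIM14,MR17}.

\section{Preliminaries}

A bimatrix game is a pair $(R,C)$ of matrices in $[0,1]^{n\times n}$. We write $R_{i\bullet}$ for a row and $C_{\bullet j}$ for a column. The game is \emph{symmetric} if $C=R^T$, and \emph{zero-sum} if $R_{ij}+C_{ij}=1$ for all $i,j$. A strategy is \emph{$k$-uniform} if its probabilities are multiples of~$1/k$. The \emph{value} of a symmetric Nash equilibrium $(x^*,x^*)$ is $(x^*)^TRx^*$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\one$ for the all-ones vector.

\begin{definition}[Well supporting payoffs~\cite{CFJ14}]
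A profile $(x,y)$ \emph{well supports} $(v,u)$ if $R_{i\bullet}y\ge v$ for all $i\in\supp(x)$ and $x^TC_{\bullet j}\ge u$ for all $j\in\supp(y)$. In a symmetric game, a strategy $x$ \emph{well supports} $u$ if $R_{i\bullet}x\ge u$ for all $i\in\supp(x)$.
\end{definition}

\begin{definition}[Well-supported Nash equilibrium]
A profile is an \emph{$\varepsilon$-well-supported Nash equilibrium} if every pure strategy in either support earns within $\varepsilon$ of a best response.
\end{definition}

A Nash equilibrium well supports its payoffs, and a profile that well supports $(u,u)$ is a $(1-u)$-well-supported Nash equilibrium.

\begin{definition}[Gap-ETH~\cite{Din16,MR17}]
\emph{Gap-ETH} states that there are constants $c,\zeta,D>0$ with the following property. Consider 3-CNF formulas with $N$ variables, each occurring in at least one and at most $D$ clauses. No randomized $O(2^{cN})$-time algorithm distinguishes satisfiable formulas from those in which every assignment falsifies at least a $\zeta$ fraction of the clauses.
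\end{definition}

\section{Supports of well-supporting strategies}

\subsection{The upper bound for arbitrary games}

\begin{theorem}\label{thm:upper}
Suppose that $(x^*,y^*)$ well supports $(v,u)$, and let $k$ be a power of two. Then some $k$-uniform profile $(x,y)$ well supports $\big(v-O(1/\sqrt k),\,u-O(1/\sqrt k)\big)$. If the game is symmetric and $x^*=y^*$, then we can take $x=y$.
\end{theorem}

\begin{proof}
Approximate $x^*$ and $y^*$ by uniform distributions on multisets of size $2^\ell$ from their supports, with $\ell$ so large that all payoffs change by at most $1/\sqrt k$. We repeatedly halve both multisets.

Suppose that they have size $2m$, and split the columns into pairs $(j_s,j'_s)$. By Spencer's theorem~\cite{Spe85}, for every $2m\times m$ matrix with entries in $[-1,1]$ there is a signed sum of its columns with all entries $O(\sqrt m)$. Apply this to the entries $R_{ij_s}-R_{ij'_s}$, where $i$ ranges over the current rows, and keep $j_s$ or $j'_s$ according to the sign. The payoff of each current row changes by $O(1/\sqrt m)$. Halve the rows in the same way, using~$C$; in the symmetric case the same halving serves both players. The losses for $m=k,2k,4k,\dots$ add up to $O(1/\sqrt k)$. \qed
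\end{proof}

In particular, the algorithms of~\cite{CFJ14,DFM23} only need to enumerate $n^{O(1/\delta^2)}$ profiles.

\subsection{Zero-sum games}

Shapley and Snow~\cite{SS50} proved that every matrix has a square submatrix with the same minimax value. The following approximate version does not depend on the size of the game.

\begin{theorem}\label{thm:zero}
Let $R\in[0,1]^{n\times n}$ have minimax value $v$, and let $k\ge1$ be an integer. Every closed interval of length $1/k$ that contains $v$ also contains the value of a submatrix with at most $k$ rows and $k$ columns.

Consequently, in every zero-sum game some profile with supports of size at most $\lceil 1/(2\delta)\rceil$ well supports $(v-\delta,1-v-\delta)$. For no $\delta>0$ can this bound be lowered.
\end{theorem}

\begin{proof}
Let the interval be $[a,a+1/k]$, and take a minimal submatrix whose value $w$ lies in it. By the Shapley--Snow theorem it is square, say $m\times m$. Suppose that $m>k$.

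An optimal row strategy gives some row probability $p\le 1/(k+1)$. Delete this row and rescale the strategy. The new value is at most $w$ and at least $(w-p)/(1-p)\ge w-(1-w)/k$. Likewise, deleting the least likely column of an optimal column strategy gives a value between $w$ and $w+w/k$. By minimality both new values lie outside the interval, so
\[
w-\frac{1-w}{k}<a \qquad\text{and}\qquad w+\frac wk>a+\frac1k .
\]
Subtracting gives $1/k>1/k$, a contradiction. Hence $m\le k$.

Optimal strategies of the submatrix well support $(w,1-w)$. Centring the interval at $v$ gives the second claim.

Finally, let $1\le k<1/(2\delta)$ and let $R$ be the $2k\times2k$ identity matrix, so that $v=1/(2k)>\delta$. If $(x,y)$ well supports $(v-\delta,1-v-\delta)$, then $\supp(x)\subseteq\supp(y)$. Hence $x_j\le v+\delta<1/k$ for all $j$, and $|\supp(x)|>k$. \qed
\end{proof}

\subsection{The lower bound for symmetric games}

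The following theorem gives games in which almost all members of a large set of pure strategies have to be played.

\begin{theorem}\label{thm:tech}
Fix $\gamma\in(0,1/4)$. For every sufficiently large integer $L$ there are a number $\delta_L=2^{-(1/2+\gamma+o(1))L}$, a symmetric game $(R,R^T)$ with rational payoffs in $[1/20,1]$, a strategy $x^*$ with $Rx^*=\frac12\one$, and a set $T$ of $k\ge2^L$ pure strategies, such that every strategy $x$ that well supports $1/2-\delta_L$ satisfies:
\begin{itemize}
\item[(a)] $x_i\ge 1/(4Lk)$ for all but at most $k/L$ of the strategies $i\in T$;
\item[(b)] $x^TRx\le 1/2+\delta_L$.
\end{itemize}
\end{theorem}

We prove this theorem in Section~\ref{sec:proof}, after deriving its consequences.

\begin{corollary}\label{cor:support}
For every $\varepsilon\in(0,1)$ and all sufficiently small $\delta>0$, there is a symmetric game with a symmetric Nash equilibrium of value $1/2$ in which every strategy that well supports $1/2-\delta$ has support larger than $\delta^{-2+\varepsilon}$.
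\end{corollary}

\begin{proof}
Take $\gamma=\varepsilon/4$ and the largest $L$ with $\delta_L\ge\delta$. Since $\delta>\delta_{L+1}$ and $(2-\varepsilon)(1/2+\gamma)<1$, we have
\begin{equation}\label{eq:choice}
\delta^{-2+\varepsilon}=o(k)\qquad\text{as }\delta\to0 .
\end{equation}
The profile $(x^*,x^*)$ is a Nash equilibrium, and (a) completes the proof. \qed
\end{proof}

By Theorem~\ref{thm:upper}, a symmetric game with a symmetric equilibrium of value at least $1/2$ has a symmetric $(1/2+\delta)$-well-supported Nash equilibrium with support $O(1/\delta^2)$. The exponent is optimal here too.

\begin{corollary}\label{cor:wsne}
For every $\varepsilon\in(0,1)$ and all sufficiently small $\delta>0$, there is a symmetric game with a symmetric Nash equilibrium of value $1/2$ in which every symmetric $(1/2+\delta)$-well-supported Nash equilibrium has support larger than $\delta^{-2+\varepsilon}$.
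\end{corollary}

\begin{proof}
Let $s=\lfloor\delta^{-2+\varepsilon}\rfloor$. Anbalagan et al.~\cite{AHL15} showed that there is a finite digraph with no directed cycle of length at most three in which every set of at most $s$ vertices has a common in-neighbour. In such a digraph, no probability distribution gives weight at least $0.4$ to the out-neighbourhood of every vertex in its support. Otherwise a blow-up of the support would contradict the theorem of Caccetta and H\"aggkvist~\cite{CH78} that minimum out-degree $(3-\sqrt5)m/2$ on $m$ vertices forces a cycle of length at most three.

In the game of Corollary~\ref{cor:support}, replace each pure strategy by $2s$ copies, and call these \emph{old}. Add a strategy $(U,w)$ for every set $U$ of at most $s$ old strategies and every vertex~$w$. It earns $1$ against the members of $U$, and against $(U',w')$ whenever $w\to w'$ is an arc. All other new entries are~$0$. Spreading $x^*$ evenly over the copies gives an equilibrium of value $1/2$, because each $U$ has probability at most~$1/2$.

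Suppose that $(x,x)$ is a $(1/2+\delta)$-well-supported equilibrium with $|\supp(x)|\le s$. Some $(U,w)$ earns $1$ against $x$, so $x$ well supports $1/2-\delta$. If $x$ uses an old strategy, then $x$ conditioned on the old strategies also well supports $1/2-\delta$, contrary to Corollary~\ref{cor:support}. Otherwise $x$ induces a distribution on the digraph of the kind excluded above. \qed
\end{proof}

\subsection{The running time of exhaustive search}

By Theorem~\ref{thm:upper}, the problem in the next theorem can be solved by testing $n^{O(1/\delta^2)}$ strategies.

\begin{theorem}\label{thm:time}
Assume Gap-ETH. For every $\varepsilon\in(0,1)$ and every sufficiently small fixed $\delta>0$, no algorithm with running time $O\big(n^{\delta^{-2+\varepsilon}}\big)$ distinguishes symmetric $n\times n$ games that have a symmetric Nash equilibrium of value $1/2$ from those in which no strategy well supports $1/2-\delta$.
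\end{theorem}

\begin{proof}
Choose $L$, $R$, $T$ and $k$ as in Corollary~\ref{cor:support}; they do not depend on the input. Given a formula with $N$ variables and $m$ clauses, where $N/3\le m\le DN$, put each clause independently into a uniformly random group $i\in T$. Two distinct groups share at most $D^2N/k^2$ variables in expectation. By the bounded differences inequality, with probability $1-o(1)$ every group has at most $2m/k$ clauses and every two groups share at most $2D^2N/k^2$ variables. Assume that this holds.

Replace each $i\in T$ by copies $(i,a)$, where $a$ ranges over the assignments to the variables of group $i$ that satisfy its clauses. If some group has no such assignment, reject. Say that $(i,a)$ and $(j,a')$ \emph{conflict} if $i\ne j$ and $a,a'$ disagree on a variable, and subtract $1/20$ from the payoff of every conflicting pair. The new game has $n=O(2^{6DN/k})$ strategies.

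If the formula is satisfiable, then playing $x^*$ on the copies given by a satisfying assignment is an equilibrium of value~$1/2$.

Conversely, let $\hat x$ well support $1/2-\delta$. We have only decreased payoffs, so the strategy $x$ obtained by merging copies well supports $1/2-\delta_L$ in~$R$. By~(b), two independent draws from $\hat x$ conflict with probability at most $40\delta_L$. For each $i\in T$ with $x_i\ge1/(4Lk)$, draw an assignment independently from $\hat x$ conditioned on~$i$. The expected number of conflicting pairs is at most $40\delta_L(4Lk)^2$. So for some outcome only $O(D^2L^2\delta_LN)$ variables receive two different values. Set these variables, and those that receive no value, arbitrarily. By~(a), the fraction of falsified clauses is at most $2/L+O(D^3L^2\delta_L)$, which is less than $\zeta$ for large~$L$.

By~(\ref{eq:choice}), an algorithm as in the statement would therefore contradict Gap-ETH once $\delta$ is small enough. \qed
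\end{proof}

\section{Proof of Theorem~\ref{thm:tech}}\label{sec:proof}

We first choose an integer $r=r(\gamma)$, as specified in Step~2 below, and then set $\eta=2^{-r}/(4r^2)$ and $K=400/\eta$. The integer $L$ is large in terms of these. Constants in $O(\cdot)$ are absolute, and those in $O_r(\cdot)$ may depend on~$r$. Let
\[
\rho=L^{-K},\qquad \alpha=\rho^2L^{-4},\qquad \omega=\rho^3L^{-11}.
\]

The pure strategies form blocks $b=1,\dots,L$ of sizes $n_b=16t_b$, where $t_b=2^bL^4$. There are at most $e^L$ strategies in total. For $a<b$ put
\[
\tau_{ab}=\Big\lfloor\frac{t_a}{2(b-a)^2}\Big\rfloor\ge\frac{t_a}{4(b-a)^2}.
\]
Since $\sum_b\tau_{ab}\le t_a$, we can fix $t_a\times t_b$ matrices $E_{ab}$ that copy the first $\tau_{ab}$ coordinates of $\RR^{t_b}$ into $\RR^{t_a}$ and discard the rest, using disjoint sets of target coordinates for distinct~$b$.

For each block, let $W_b$ be a skew-symmetric orthogonal $t_b\times t_b$ matrix, and let $\Pi_b=I-\one\one^T/n_b$. Let $\Phi_b,\Psi_b,\Gamma_b$ be independent $t_b\times n_b$ matrices of independent standard Gaussians. We write $\Gamma_b^{[m]}$ for the first $m$ rows of~$\Gamma_b$, and we omit the index $b$ when it is clear.

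\subsection{Properties of the random matrices}

\begin{lemma}\label{lem:std}
With probability $1-o(1)$, the following hold in all blocks, for absolute constants $c_0,c_1>0$.
\begin{itemize}
\item[(i)] The norms of $\Phi,\Psi,\Gamma$ are at most $2\sqrt n$. The entries of $\Phi^TW\Phi/\sqrt t$, of $(\Phi^T\Phi-tI)/\sqrt t$, and of $\Psi_a^TE_{ab}\Gamma_b/\sqrt{t_a}$ have absolute value at most~$L$.
\item[(ii)] Let $G$ be $\Phi$ or some $\Gamma^{[m]}$, and let $m$ be its number of rows. For all integers $1\le s\le n$ and all $z\in\RR^n$,
\[
\big|\,\|Gz\|-\sqrt m\,\|z\|\,\big|\le c_1\sqrt{\ln(en/s)}\,\big(\sqrt s\,\|z\|+\|z\|_1\big).
\]
\item[(iii)] Let $F$ be the $3t\times n$ matrix obtained by stacking $\Phi,\Psi,\Gamma$. For all $v\in\RR^{3t}$, all $c\in\RR$, and all sets $S$ of at least $n/2$ indices,
\[
\sum_{i\in S}|(F^Tv)_i+c|\ge c_0n\|v\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
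(i) The norm bound is standard. With probability $1-o(1)$ all columns have norm at most $2\sqrt t$. Given one such column, an entry that involves a second, independent column is Gaussian with standard deviation at most~$2$. The remaining entries are zero or have the form $(\chi^2_t-t)/\sqrt t$. In each case the bound $L$ fails with probability $e^{-\Omega(L^2)}$, and there are $O(e^{2L})$ entries.

(ii) The matrix deviation inequality~\cite{LMPV17} says that for a symmetric subset $Z$ of the unit ball with Gaussian width $w(Z)$, we have $\sup_{z\in Z}|\,\|Gz\|-\sqrt m\|z\|\,|=O(w(Z)+u)$ with probability at least $1-2e^{-u^2}$. The set $Z=\{z:\|z\|\le1,\ \|z\|_1\le\sqrt s\}$ has width $O(\sqrt{s\ln(en/s)})$~\cite{PV13}. Take $u=2\sqrt{s\ln(en/s)}\ge2\sqrt{\ln n}$, apply the union bound over $b$, $G$ and $s$, and rescale~$z$.

(iii) Assume (i), so that $\|F\|\le4\sqrt n$, and let $\|v\|=1$. Fix a $(c_0/4)$-net of the sphere of size at most $(12/c_0)^{3t}$. If the claim fails, then the sum is at most $2c_0n$ for some $v$ in the net. Then at least $n/4=4t$ of the independent standard Gaussians $(F^Tv)_i$ lie within $8c_0$ of $-c$, and hence within $16c_0$ of each other. The probability of this, summed over the net, is at most $(12/c_0)^{3t}\,2^{16t}\,(32c_0)^{4t-1}$. This is at most $2^{-t}$ if $c_0$ is small enough. \qed
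\end{proof}

The next lemma is the counting argument. It shows that $\eta t$ linear equations, together with approximate equilibrium conditions, make all $t$ coordinates of $\Phi z$ small.

\begin{lemma}\label{lem:count}
With probability $1-o(1)$, the following holds for every block $b$ and every $\tau=\tau_{pb}$ with $1\le b-p\le r$. Let $q=\lfloor\tau/4\rfloor$, and let $V$ be the span of $\one$ and the rows of $\Gamma^{[q]}$. Let $X\in\RR^n$ be nonnegative with $\|X\|_1\le2$, and put $z=\Pi X$ and $\mu=\Phi z$. If
\[
\|z\|\le \frac L{\sqrt n},\qquad \|\Gamma^{[\tau]}z\|\le\rho,\qquad
\sum_iX_i\,\big|(\Phi^TW\mu)_i-f_i\big|\le\rho^2
\]
for some $f\in V$, then $\|\mu\|\le1/L$.
\end{lemma}

\begin{proof}
Note that $\eta t\le\tau\le t$. Assume Lemma~\ref{lem:std}(i), and suppose that $X$ is a counterexample. Then $\|X\|\le2L/\sqrt n$ and $1/L<\|\mu\|\le2L$, and hence $\|z\|\ge1/(2L\sqrt n)$.

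Let $S$ be the set of indices with $|(\Phi^TW\mu)_i-f_i|\le\rho$. The coordinates of $X$ outside $S$ sum to at most~$\rho$. Let $H$ index the $q$ largest of them, or all of them if there are fewer. The others are at most $\rho/(q+1)$ each, so their Euclidean norm is at most $2\rho/\sqrt\tau=O_r(\rho/\sqrt n)$.

Round the restriction of $X$ to $S\cup H$ to a point $y$ of a fixed $(\rho/\sqrt n)$-net of the ball of radius $2L/\sqrt n$ in $\RR^{S\cup H}$. Round $\mu$ to a point $\nu$ of a fixed $\rho$-net of the ball of radius $2L$ in~$\RR^t$. Given $S$ and $H$, there are at most $(5L/\rho)^{|S|+q+t}$ pairs $(y,\nu)$. The vector $w=\Pi y$ satisfies $\|w-z\|=O_r(\rho/\sqrt n)$. Therefore $\|w\|\ge1/(4L\sqrt n)$, $\|\nu\|\ge1/(2L)$, and
\begin{equation}\label{eq:three}
\|\Gamma^{[\tau]}w\|=O_r(\rho),\quad\ \|\Phi w-\nu\|=O_r(\rho),\quad\
\mathrm{dist}\big((\Phi^TW\nu)_S,V_S\big)\le3\rho\sqrt n,
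\end{equation}
where the subscript $S$ denotes restriction to~$S$.

Fix $S,H,y,\nu$ with these lower bounds on $\|w\|$ and $\|\nu\|$, and condition on $\Gamma^{[q]}$, which determines~$V$. Consider three spherical Gaussian vectors:
\begin{itemize}
\item the last $\tau-q$ coordinates of $\Gamma^{[\tau]}w$, with standard deviation $\|w\|$;
\item the projection of $\Phi w$ onto $(W\nu)^\perp$, with dimension $t-1$ and standard deviation $\|w\|$;
\item the projection of $(\Phi^TW\nu)_S$ onto $V_S^\perp$, with dimension at least $|S|-q-1$ and standard deviation $\|\nu\|$.
\end{itemize}
They are independent, because the last two depend on the components of the columns of $\Phi$ in orthogonal subspaces. By~(\ref{eq:three}), each must lie in a prescribed ball whose radius is at most $\varphi\sqrt n$ standard deviations, where $\varphi=O_r(L\rho)<1$. In dimension $m\le n$, bounding the density by its maximum shows that this has probability at most $(e\varphi^2n/m)^{m/2}\le e^{n/2}\varphi^m$. So~(\ref{eq:three}) holds with probability at most $e^{3n/2}\varphi^{\tau+t+|S|-2q-2}$.

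Now sum over the at most $3^n$ pairs $(S,H)$ and over $(y,\nu)$. The factors $\rho^{|S|+t}$ cancel, and the total is at most
\[
O_r(L)^{3n}\,\rho^{\tau-3q-2}\le O_r(L)^{3n}\,\rho^{\eta n/80}=O_r(L)^{3n}L^{-5n}\le L^{-n}.
\]
There are at most $rL$ pairs $(p,b)$, which completes the proof. \qed
\end{proof}

From now on we fix matrices for which both lemmas hold.

\subsection{The game}

Put $\lambda_1=\omega L^8$ and $\lambda'_1=0$. For $b\ge2$, put $\lambda_b=\lambda'_b=\omega2^{-\gamma b}\sqrt{t_b}$. Let $\theta_b=\lambda_b/(64n_b)$. The sequence $\theta_b$ is decreasing, and for all $b$,
\begin{equation}\label{eq:sizes}
\lambda_b\le\omega L^6\sqrt{t_b},\qquad\theta_b\le\omega L^6/\sqrt{t_b}.
\end{equation}
Define a block matrix $B$ by setting, for $a<b$,
\[
B_{bb}=\frac{\Phi_b^TW_b\Phi_b}{\sqrt{t_b}}+\lambda'_b\frac{\Phi_b^T\Phi_b}{t_b}-\lambda_bI,\qquad
B_{ab}=\alpha\frac{\Psi_a^TE_{ab}\Gamma_b}{\sqrt{t_a}},\qquad B_{ba}=-B_{ab}^T .
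\]
Let $\Pi$ be block diagonal with blocks $\Pi_b$. Let $M_{ij}=1-1/L$ if $i$ and $j$ are in the same block, and $M_{ij}=-1/L$ otherwise. Set
\[
A=\Pi B\Pi-M,\qquad R_{ij}=\frac12+\frac{A_{ij}}{20L},\qquad
\delta_L=\frac{\theta_L}{160L^4}=2^{-(1/2+\gamma+o(1))L}.
\]
By Lemma~\ref{lem:std}(i) we have $|B_{ij}|\le2L$. Hence $|A_{ij}|\le8L+1$ and $R_{ij}\in[0.09,0.91]$.

Let $x^*$ give each block probability $1/L$, spread uniformly. Then $\Pi x^*=Mx^*=0$, so $Rx^*=\frac12\one$. Let $T$ be the last block, so that $k=n_L$.

We will show that if $x$ well supports $1/2-2\delta_L$, then (a) holds and $x^TRx\le1/2+2\delta_L/3$. This suffices: rounding the entries of $B$ to nearby rationals preserves $Rx^*=\frac12\one$, and it can be done so that each entry of $R$ changes by at most $\delta_L/3$.

\subsection{Forcing the blocks one by one}

Let $x$ well support $1/2-2\delta_L$. Put $X=Lx$ and $\beta=\theta_L/(4L)=40L^3\delta_L$. Then $(AX)_i\ge-\beta/L$ for all $i\in\supp(X)$. Write $X^b$ for the restriction of $X$ to block~$b$, and define
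\begin{gather*}
m_b=\|X^b\|_1,\qquad z_b=\Pi_bX^b,\qquad\mu_b=\Phi_bz_b,\\
\sigma_b=\sum_{b'>b}E_{bb'}\Gamma_{b'}z_{b'},\qquad
\xi_b=\sum_{a<b}E_{ab}^T\Psi_az_a/\sqrt{t_a}.
\end{gather*}
Up to the addition of a multiple of $\one$, the payoffs in block $b$ are
\begin{equation}\label{eq:rows}
(AX)^b\equiv\Phi_b^T\Big(\frac{W_b\mu_b}{\sqrt{t_b}}+\frac{\lambda'_b\mu_b}{t_b}\Big)
+\frac{\alpha\Psi_b^T\sigma_b}{\sqrt{t_b}}-\alpha\Gamma_b^T\xi_b-\lambda_bz_b .
\end{equation}
The skew-symmetric terms cancel in the quadratic form, and so
\[
X^TAX=\sum_bQ_b-\sum_b(m_b-1)^2,\qquad\text{where } Q_b=\lambda'_b\frac{\|\mu_b\|^2}{t_b}-\lambda_b\|z_b\|^2 .
\]
Let $Q_b^+=\max(Q_b,0)$ and $g=\beta+\sum_bQ_b^+$. The negative terms of $\sum_iX_i(AX)_i$ add up to at least $-\beta$. It follows that, for all~$b$,
\begin{equation}\label{eq:budget}
-Q_b\le g,\qquad(m_b-1)^2\le g,\qquad\sum_iX_i|(AX)_i|\le2g .
\end{equation}

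We have $Q_1\le0$. For $b\ge2$, Lemma~\ref{lem:std}(i) gives $Q_b\le\omega L\|z_b\|_1^2\le4\omega Lm_b^2$. Hence
\[
g\le5\omega L^3\le\theta_1=\omega L^4/2048\le1/4 .
\]
In particular, $m_b\in[1/2,2]$ and $\|z_b\|_1\le4$ for all~$b$. A coordinate of $X^b$ that is smaller than $1/(4n_b)$ differs from the mean $m_b/n_b$ by more than $1/(4n_b)$. Therefore
\begin{equation}\label{eq:light}
\text{at most $16n_b^2\|z_b\|^2$ coordinates of $X^b$ are smaller than $1/(4n_b)$.}
\end{equation}

Call block $b$ \emph{flat} if $\|z_b\|^2\le1/(32n_b)$. We prove by induction on $p=1,\dots,L$ that
\begin{equation}\label{eq:ind}
g\le\theta_p\quad\text{and blocks $1,\dots,p$ are flat.}
\end{equation}
This holds for $p=1$, because $\lambda_1\|z_1\|^2=-Q_1\le g\le\theta_1$. Assume~(\ref{eq:ind}) for some~$p$. Step~1 applies to every $p\le L$, and Steps~2--4 to $p<L$.

\paragraph{Step 1: flat blocks impose equations.}
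Let $a\le p$. By~(\ref{eq:light}), the set $S$ of strategies in block $a$ with $X_i\ge1/(4n_a)$ has size at least $n_a/2$. By~(\ref{eq:budget}), $\sum_{i\in S}|(AX)_i|\le8n_ag$. The right side of~(\ref{eq:rows}) is $F_a^Tv-\lambda_az_a$, where
\[
v=\Big(\frac{W_a\mu_a}{\sqrt{t_a}}+\frac{\lambda'_a\mu_a}{t_a},\ \frac{\alpha\sigma_a}{\sqrt{t_a}},\ -\alpha\xi_a\Big).
\]
Lemma~\ref{lem:std}(iii) gives $c_0n_a\|v\|\le8n_ag+\lambda_a\sqrt{n_a}\|z_a\|$. Since $W_a\mu_a$ is orthogonal to $\mu_a$, we obtain from~(\ref{eq:sizes}) that
\begin{equation}\label{eq:v}
\max\big(\|\mu_a\|,\alpha\|\sigma_a\|\big)/\sqrt{t_a}\le\|v\|=O\big(g+\omega L^6\|z_a\|\big).
\end{equation}
Thus $\|\mu_a\|^2/t_a\le O(g^2)+\|z_a\|^2/2$. Also, $\lambda_ag\le\lambda_a\theta_p\le\omega^2L^{12}=o(1/L)$. Hence
\begin{equation}\label{eq:early}
Q_a\le\frac g{4L}-\frac{\lambda_a\|z_a\|^2}2\quad\text{for }a\le p,
\qquad\text{and so}\qquad\sum_{a\le p}Q_a^+\le\frac g4 .
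\end{equation}
For $a=p$, (\ref{eq:v}), (\ref{eq:sizes}) and~(\ref{eq:ind}) give $\|\sigma_p\|=O(\omega L^6/\alpha)=O(\rho/L)$. The summands of $\sigma_p$ have disjoint supports, so
\begin{equation}\label{eq:eqs}
\big\|\Gamma_b^{[\tau_{pb}]}z_b\big\|\le\rho\qquad\text{for all }b>p .
\end{equation}

\paragraph{Step 2: distant blocks gain little.}
Let $b=p+h$ with $h\ge1$, and let $\tau=\tau_{pb}$. Then $n_b/\tau\le64h^22^h$ and $\tau/h\ge L/2$. Put $s=\lfloor c_2\tau/h\rfloor$. If the absolute constant $c_2>0$ is small enough, then $\ln(en_b/s)=O(h)$ and $c_1\sqrt{s\ln(en_b/s)}\le\sqrt\tau/2$. Lemma~\ref{lem:std}(ii) for $\Gamma_b^{[\tau]}$, together with~(\ref{eq:eqs}) and $\|z_b\|_1\le4$, gives
\begin{equation}\label{eq:spread}
\|z_b\|=O\big(\sqrt{h/\tau}\big)=O\big(h^{3/2}/\sqrt{t_p}\big).
\end{equation}
In particular, $\sqrt s\|z_b\|=O(1)$. Applying Lemma~\ref{lem:std}(ii) again with the same $s$, we get
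\begin{equation}\label{eq:G}
\|Gz_b\|\le\sqrt m\,\|z_b\|+O(\sqrt h)
\end{equation}
whenever $G$ is $\Phi_b$ or $\Gamma_b^{[m]}$ and has $m$ rows. For $G=\Phi_b$ this yields
\[
Q_b\le\lambda_b\cdot O\Big(\|z_b\|\sqrt{\frac h{t_b}}+\frac h{t_b}\Big)
=O\Big(\frac{\omega2^{-\gamma b}h^2}{\sqrt{t_p}}\Big)=O\big(h^22^{-\gamma h}\big)\,\theta_{p+1}.
\]
The constant here is absolute, and $\sum_hh^22^{-\gamma h}$ converges. So we can choose $r$, depending only on $\gamma$, such that
\begin{equation}\label{eq:far}
\sum_{b>p+r}Q_b^+\le\theta_{p+1}/4 .
\end{equation}

\paragraph{Step 3: the next $r$ blocks have small means.}
Let $p<b\le p+r$, and write $t=t_b$, $n=n_b$ and $\tau=\tau_{pb}$. We check the hypotheses of Lemma~\ref{lem:count} for~$X^b$. By~(\ref{eq:spread}), $\|z_b\|=O_r(1/\sqrt n)$. This gives the first hypothesis, and also shows that $\|X^b\|=O_r(1/\sqrt n)$ and $\|\mu_b\|=O_r(1)$. The second hypothesis is~(\ref{eq:eqs}).

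For the third, note that $\tau_{ab}\le\lfloor\tau/4\rfloor$ whenever $a\le p-2$. So these blocks contribute to $\Gamma_b^T\xi_b$ only a vector in~$V$. Let $\xi'$ be the sum of the terms of $\xi_b$ with $a\ge p-1$. By~(\ref{eq:rows}), for some $f\in V$ we have $\sqrt t\,(AX)^b=\Phi_b^TW_b\mu_b-f+e$, where
\[
e=\frac{\lambda_b}{\sqrt t}\Phi_b^T\mu_b-\lambda_b\sqrt t\,z_b
+\alpha\Psi_b^T\sigma_b-\alpha\sqrt t\,\Gamma_b^T\xi' .
\]
We bound the terms of $e$ using Lemma~\ref{lem:std}(i).
\begin{itemize}
\item Since $\lambda_b\le\omega\sqrt t$, the first two have norm $O_r(\omega\sqrt n)$.
\item For $b'>b$, (\ref{eq:spread}) and~(\ref{eq:G}) give $\|E_{bb'}\Gamma_{b'}z_{b'}\|\le\sqrt t\,\|z_{b'}\|+O(\sqrt L)=O_r(L^{3/2})$. These vectors are orthogonal, so $\|\sigma_b\|=O_r(L^2)$. The third term therefore has norm $O_r(\alpha L^2\sqrt n)$.
\item For $p-1\le a<b$ we have $\|z_a\|=O_r(1/\sqrt n)$, by flatness or by~(\ref{eq:spread}). So $\|\xi'\|\le8\sum_a\|z_a\|=O_r(1/\sqrt n)$, and the last term has norm $O_r(\alpha\sqrt n)$.
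\end{itemize}
By~(\ref{eq:budget}), (\ref{eq:sizes}) and the Cauchy--Schwarz inequality,
\[
\sum_iX^b_i\,\big|(\Phi_b^TW_b\mu_b)_i-f_i\big|\le2\theta_p\sqrt t+\|X^b\|\,\|e\|
=O_r(\omega L^6+\alpha L^2)\le\rho^2 .
\]
Lemma~\ref{lem:count} now gives $\|\mu_b\|\le1/L$. Since $\lambda_b/t_b=1024\,\theta_b$, we conclude that
\begin{equation}\label{eq:near}
Q_b\le\frac{\theta_{p+1}}{4r}-\lambda_b\|z_b\|^2\qquad\text{for }p<b\le p+r .
\end{equation}

\paragraph{Step 4: the next block is flat.}
Adding~(\ref{eq:early}), (\ref{eq:far}), (\ref{eq:near}) and $\beta\le\theta_{p+1}/4$, we obtain $g\le g/4+3\theta_{p+1}/4$. So $g\le\theta_{p+1}$. By~(\ref{eq:near}) and~(\ref{eq:budget}),
\[
\lambda_{p+1}\|z_{p+1}\|^2\le g+\theta_{p+1}\le2\theta_{p+1}=\frac{\lambda_{p+1}}{32n_{p+1}} .
\]
Thus block $p+1$ is flat, and the induction is complete.

\medskip
Finally, apply Step~1 with $p=L$. By~(\ref{eq:early}) we have $g\le\beta+g/4$, and so $g\le4\beta/3=\theta_L/(3L)$. By~(\ref{eq:early}) and~(\ref{eq:budget}), $\lambda_L\|z_L\|^2\le4g$, which gives $\|z_L\|^2\le1/(32Ln_L)$. By~(\ref{eq:light}), at most $k/(2L)$ strategies in $T$ have $x_i<1/(4Lk)$. This proves~(a). Moreover, $X^TAX\le\sum_bQ_b^+\le g/4\le\beta/3$, and hence
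\[
x^TRx=\frac12+\frac{X^TAX}{20L^3}\le\frac12+\frac{2\delta_L}3 ,
\]
as required. \qed

\end{document}
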